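# The Duality Gap of CDT-Type Quadratic Programs: A Necessary and Sufficient Condition and a Two-Sided Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ai and Zhang showed how to tell, from one optimal pair of the SDP relaxation, whether the CDT subproblem has a positive duality gap. We strengthen their theorem in two ways. We allow any number $m\ge2$ of quadratic inequality constraints, assuming the primal and dual Slater conditions and that the smallest eigenvalue of every Lagrangian Hessian has multiplicity at least $m-1$. The last assumption is automatic for $m=2$. First, we give a necessary and sufficient condition for a positive gap, checked by linear algebra on any optimal pair. With multiplicity $m-2$, the same question is NP-hard. Second, when one constraint is a ball and the gap is positive, we bound the gap from above and below by explicit expressions in the optimal pair. For $m=2$ the two bounds differ by the factor $96\chi$, where $\chi\ge1$ measures the imbalance of the two constraint values in the Ai–Zhang condition. If the second constraint may be indefinite, no estimate that is continuous in the data can guarantee a factor below $\chi$.

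**Keywords:** Quadratically constrained quadratic programming, duality gap, CDT subproblem, SDP relaxation, quadratic matrix programming.

**Mathematics Subject Classification:** 90C20, 90C22, 90C26, 90C46.

## 1 Introduction

This paper studies the program

$$(QP)\quad\begin{array}{ll}\text{minimize}&q_0(x)\\ \text{subject to}&q_i(x)\le0,\quad i=1,\dots,m,\end{array}$$

where $m\ge2$, $x\in\mathbb R^n$ and $q_i(x)=x^TQ_ix-2b_i^Tx+c_i$. Its duality gap $\Delta$ is the difference between its optimal value and that of its Lagrangian dual. The case of two ellipsoidal constraints is the subproblem of Celis, Dennis and Tapia [7].

For a ball and one further quadratic constraint, Beck and Eldar [4] gave a sufficient condition for $\Delta=0$. Ai and Zhang [2, Theorem 4.2] then proved that $\Delta>0$ exactly when an optimal pair of the semidefinite programming (SDP) relaxation has what they call Property $\mathcal I$. Cheng and Martins [8] dispensed with the ball. Ai, Liang and Yuan [1] treated homogeneous problems with three real or four complex constraints.

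For larger $m$, symmetry of the data gives sufficient conditions. Beck [3] showed that $\Delta=0$ for quadratic matrix programs, where $Q_i=I_k\otimes C_i$, provided that $k\ge m$. Wang and Kılınç-Karzan [14, 15] developed this into a theory based on eigenvalue multiplicity.

Another line of work deals with instances that do have a gap. Additional cuts can narrow it [6, 9, 16]. For fixed $m$, with an ellipsoidal constraint, the problem can be solved to any prescribed accuracy in polynomial time [5]; see also [13]. Zhang and Xia [17] give guarantees relative to the range of the objective. We know of no earlier formula that estimates $\Delta$ from both sides in terms of the optimal SDP pair.

Write $Q(y)=Q_0+\sum_{i=1}^my_iQ_i$ and $p=m-1$. Our standing assumptions are the following.

**(A1)** Some $x$ has $q_i(x)<0$ for all $i\ge1$, and some $y^\circ>0$ has $Q(y^\circ)\succ0$.

**(A2)** For every $y\in\mathbb R^m$, the smallest eigenvalue of $Q(y)$ has multiplicity at least $p$.

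The second half of (A1) holds whenever $Q_1\succ0$. Assumption (A2) holds for:

- all problems with $m=2$;
- complex problems with $m=3$ and quaternion problems with $m=5$, written in real variables;
- quadratic matrix programs with $k=m-1$, the first case beyond Beck's theorem;
- problems with ball and half-space constraints, if the smallest eigenvalue of $Q_0$ has multiplicity at least $m-1$.

Under (A1) and (A2), Theorem 4.2 extends the Ai–Zhang condition to every $m$. The real case $m=2$ and the complex case $m=3$ were known [1, 2, 8]. When $q_1$ defines the unit ball and $\Delta>0$, Theorem 5.1 makes the condition quantitative:

$$\frac1{16\eta}<\Delta\le\frac{\max\{6\chi,\ \sqrt{12(m-1)\chi}\}}{\eta}.$$

Here $\eta$ and $\chi$ are obtained from the optimal pair by matrix inversions and eigenvalue computations. The proof also gives a feasible point whose value exceeds the dual bound by at most the right-hand side. This estimate adds to the theorem of [2] already for the CDT subproblem, where it needs no extra hypothesis. As in that theorem, the optimal pair is taken to be exact.

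Section 2 expresses the gap through the optimal pair. Section 3 contains two lemmas, and Sections 4 and 5 prove the two theorems. Section 6 shows that the order of the factor $\chi$ is optimal among continuous estimates when $Q_2$ may be indefinite. It also shows that computing $\Delta$ under (A2) is NP-hard when $m$ is part of the input, and that with multiplicity $m-2$ even deciding whether $\Delta=0$ is NP-hard.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, $H^+$ the pseudoinverse, and $A\bullet B=\operatorname{tr}AB$. We put $q=(q_1,\dots,q_m)^T$. A scalar matrix is a multiple of the identity.

## 2 The Lagrangian function and the duality gap

With $M(q_i)=\begin{bmatrix}c_i&-b_i^T\\-b_i&Q_i\end{bmatrix}$ and $I_{00}=\operatorname{diag}(1,0,\dots,0)$, the relaxation and its dual are

$$\begin{array}{ll}(SP)&\min\{M(q_0)\bullet X:\ M(q_i)\bullet X\le0\ (i\ge1),\ I_{00}\bullet X=1,\ X\succeq0\},\\[2pt] (SD)&\max\{y_0:\ Z=M(q_0)-y_0I_{00}+\sum_{i\ge1}y_iM(q_i)\succeq0,\ y\in\mathbb R^m_+\}.\end{array}$$

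By (A1), both are strictly feasible. Hence both have optimal solutions, and their common value $v(SP)$ is the value of the Lagrangian dual. The minimum $v(QP)$ is also attained, because $q_0$ dominates the coercive function $q_0+(y^\circ)^Tq$ on the feasible set. Thus $\Delta=v(QP)-v(SP)$.

Fix any optimal pair $\hat X$ and $(\hat Z,\hat y_0,\hat y)$, and write

$$\hat X=\begin{bmatrix}1&\bar x^T\\ \bar x&\bar x\bar x^T+S\end{bmatrix},\qquad \sigma=\operatorname{tr}S,\qquad H=Q(\hat y),\qquad L=\bar x+\ker H.$$

Both $S$ and $H$ are positive semidefinite. The relation $\hat Z\hat X=0$ gives $\hat Z(1,\bar x^T)^T=0$ and $HS=0$. Therefore

$$q_0(x)+\hat y^Tq(x)-v(SP)=(x-\bar x)^TH(x-\bar x).\tag{2.1}$$

Introducing slacks, we obtain

$$\Delta=\min\{(x-\bar x)^TH(x-\bar x)+\hat y^Ts:\ q(x)+s=0,\ s\ge0\}.\tag{2.2}$$

Call $(x,s)$ *admissible* if $x\in L$, $s\ge0$ and $\hat y^Ts=0$. By (2.2), $\Delta=0$ if and only if $q(x)+s=0$ for some admissible pair. Complementarity provides an admissible pair $(\bar x,\hat s)$ with

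$$q(\bar x)+(Q_i\bullet S)_{i=1}^m+\hat s=0.\tag{2.3}$$

## 3 Round frames and a continuation procedure

A *round frame* is an $n\times p$ matrix $D$ with $D^TD=I$ and $D^TQ_iD=a_iI$ for $i=1,\dots,m$. We write $a(D)=(a_1,\dots,a_m)^T$. When $m=2$, every unit vector is a round frame.

The first lemma uses a standard perturbation argument. The relevance of constant eigenvalue multiplicity to the convexity of quadratic images is well known; see [10].

**Lemma 3.1.** *Assume (A1) and (A2).*

*(a) If $\dim\ker H=p$, then an orthonormal basis $D$ of $\ker H$ is a round frame. Moreover, $D^TQH^+QD$ is scalar for every $Q\in\operatorname{span}\{Q_1,\dots,Q_m\}$.*

*(b) The vector $(Q_i\bullet S)_{i=1}^m$ is a finite, possibly empty, nonnegative combination of vectors $a(D)$, where the $D$ are round frames with $HD=0$.*

**Proof.** Let $E(y)$ be the eigenspace of the smallest eigenvalue of $Q(y)$. Call $y$ regular if $\dim E$ is constant near $y$. Since $\dim E$ is upper semicontinuous, a point minimizing it over an open set is regular. So regular points are dense, and by (A2) every $y$ with $\dim E(y)=p$ is regular.

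Let $y$ be regular and put $Y=Q(y)-\lambda_{\min}(Q(y))I$. Let $U$ and $V$ be orthonormal bases of $\ker Y$ and its orthogonal complement. For $Q$ as in (a), put

$$\lambda_\varepsilon=\lambda_{\min}(Y+\varepsilon Q),\qquad Y_\varepsilon=Y+\varepsilon Q-\lambda_\varepsilon I.$$

For small $\varepsilon$, the block $V^TY_\varepsilon V$ is invertible and $Y_\varepsilon$ has the same nullity as $Y$. The Schur complement of that block therefore vanishes:

$$\varepsilon\,U^TQU-\varepsilon^2\,U^TQV(V^TY_\varepsilon V)^{-1}V^TQU=\lambda_\varepsilon I.$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ shows that $U^TQU$ is scalar. The second term is then scalar for all small $\varepsilon\ne0$, and in the limit $U^TQY^+QU$ is scalar. Taking $y=\hat y$ proves (a). By density of the regular points and compactness of the set of round frames, every $E(y)$ contains the columns of a round frame.

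For (b), we may assume that $H$ is singular, since otherwise $S=0$. The set $\mathcal A=\{a(D):D\text{ round},\ HD=0\}$ is nonempty and compact. Fix a unit vector $d\in\ker H$ and $\nu\in\mathbb R^m$, and put $Q=\sum_i\nu_iQ_i$. For $\varepsilon>0$, choose a round frame $D_\varepsilon$ in $E(\hat y+\varepsilon\nu)$. Since $H\succeq0$,

$$\varepsilon\,\nu^Ta(D_\varepsilon)\le\lambda_{\min}(H+\varepsilon Q)\le\varepsilon\,d^TQd.$$

A limit point $D$ as $\varepsilon\downarrow0$ satisfies $HD=0$ and $\nu^Ta(D)\le d^TQd$. As $\nu$ is arbitrary, separation gives $(d^TQ_id)_{i=1}^m\in\operatorname{conv}\mathcal A$. Applying this to the eigenvectors of $S$ with positive eigenvalues proves (b). $\square$

For a round frame $D$ with $a=a(D)$, let $J(x)$ be the $m\times m$ matrix whose $i$th row is $\big(a_i,\ (Q_ix-b_i)^TD\big)$. Then

$$q(x+D\tau)+ta=q(x)+J(x)\begin{bmatrix}|\tau|^2+t\\2\tau\end{bmatrix}.\tag{3.1}$$

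Given $x\in\mathbb R^n$ and $u\in\mathbb R^m$, consider the system

$$q(x+D\tau)+ta+u=0,\qquad\tau\in\mathbb R^p,\quad t\ge0.\tag{3.2}$$

The next lemma takes the place of the rank-one decomposition in [2, Lemma 3.3]. Part (a) is close to the dimension count in [15, Section 4.1].

**Lemma 3.2.** *Let $D$ be a round frame with $a\ne0$.*

*(a) If (3.2) is solvable and $J(x)$ is singular, then (3.2) has a solution with $t=0$.*

*(b) Let $(x,u)$ move along a continuous path parametrized by $[0,1]$. Suppose that (3.2) is solvable at the start, and that nowhere on the path does it have a solution with $t=0$. Then it has exactly one solution at every point of the path.*

**Proof.** By (3.1), the equations are linear in $(\zeta,\tau)$, where $\zeta=|\tau|^2+t$. The sign condition reads $\zeta\ge|\tau|^2$.

(a) The linear equations have a line of solutions through the given one. The vector $\tau$ is not constant on this line, because the first column of $J(x)$ is $a\ne0$. Hence $\zeta-|\tau|^2$ tends to $-\infty$ along the line, and it vanishes somewhere.

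(b) An equation with $a_i\ne0$ gives $|\tau|^2+t\le C_0(1+|\tau|)$, with a constant $C_0$ valid on the whole path. So the solutions are uniformly bounded, and the set of parameters at which (3.2) is solvable is closed. At such a parameter, $J(x)$ is nonsingular by (a). The solution is therefore unique, and it has $t>0$. The solution of the linear equations varies continuously nearby, so the set is also open. It is therefore all of $[0,1]$. $\square$

## 4 Strong duality with $m$ constraints

**Definition 4.1.** *The optimal pair has Property $\mathcal I_m$ if:*

(1) *$\hat y_i>0$ for $i=1,\dots,m$;*

(2) *$\operatorname{rank}H=n-m+1$;*

(3) *$\operatorname{rank}\hat X\ge2$, and the matrix $J=J(\bar x)$, formed with an orthonormal basis $D$ of $\ker H$, is nonsingular.*

Under (2), the basis $D$ is round by Lemma 3.1(a), so (3) makes sense. The condition $\operatorname{rank}\hat X\ge2$ means $\sigma>0$. Under (1) and (2), equation (2.3) becomes

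$$q(\bar x)+\sigma a=0.\tag{4.1}$$

Suppose that $m=2$, $q_1=|x|^2-1$, and (1) and (2) hold. Then $q_2-a_2q_1$ is affine on the line $L$ and vanishes at $\bar x$. Condition (3) says that this function is not constant and that $|\bar x|<1$. Equivalently, $L$ meets the unit sphere in two points $x^{(1)},x^{(2)}$ with $q_2(x^{(1)})q_2(x^{(2)})<0$. This is the Ai–Zhang condition in the form of [2, Definition 5.1].

**Theorem 4.2.** *Assume (A1) and (A2), and take any optimal pair of $(SP)$ and $(SD)$. Then $\Delta>0$ if and only if the pair has Property $\mathcal I_m$.*

**Proof.** *Part 1.* Suppose that $\Delta>0$. Put $\nu=y^\circ-\hat y$. The matrix $\sum_i\nu_iQ_i=Q(y^\circ)-H$ is positive definite on $\ker H$. Thus $\nu^Tq$ is coercive on $L$, and $\nu^Ta(D)>0$ for every round frame with $HD=0$. In particular, Lemma 3.2 applies to these frames.

By (2.3) and Lemma 3.1(b), there is a relation

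$$q(x)+\sum_{k=1}^Nt_k\,a(D_k)+s=0\tag{4.2}$$

with $(x,s)$ admissible, $t_k\ge0$, and round frames $D_k$ satisfying $HD_k=0$. Choose one with $N$ minimal. Since $\Delta>0$, we have $N\ge1$.

*Part 1.1: $N=1$.* Apply Lemma 3.2(b) to $D_1$, with $x$ fixed and

$$u(\lambda)=s+(1-\lambda)\sum_{k\ge2}t_k\,a(D_k).$$

At $\lambda=0$, the pair $(\tau,t)=(0,t_1)$ solves (3.2). A solution with $t=0$ at any $\lambda$ would give a relation (4.2) with $N-1$ terms. So there is none, and (3.2) is solvable at $\lambda=1$. That solution gives a relation with one term.

*Part 1.2: conditions (1) and (2).* Let $a=a(D_1)$. If $(x',s')$ is admissible, $t\ge0$ and $q(x')+ta+s'=0$, then

$$\nu^Tq(x')+t\,\nu^Ta+(y^\circ)^Ts'=0.$$

Hence all such pairs $(x',s')$ lie in a bounded set. None of them has $t=0$, because $\Delta>0$.

If $\hat y_i=0$, start from $(x,u)=(x,s)$ and increase $u_i$. By Lemma 3.2(b), the system remains solvable however large $u_i$ becomes. This contradicts boundedness.

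If $\dim\ker H>p$, keep $u=s$ and move $x$ along a nonzero vector of $\ker H$ orthogonal to the columns of $D_1$. This gives the same contradiction. Thus $\hat y>0$ and $\dim\ker H=p$.

*Part 1.3: condition (3).* By (4.1), the system (3.2) with $x=\bar x$ and $u=0$ has the solution $(0,\sigma)$. It has no solution with $t=0$, since $\Delta>0$. So $\sigma>0$, and $J$ is nonsingular by Lemma 3.2(a).

*Part 2.* Suppose that Property $\mathcal I_m$ holds. Every admissible pair has $s=0$ and $x=\bar x+D\tau$. By (3.1) and (4.1),

$$q(\bar x+D\tau)=J\begin{bmatrix}|\tau|^2-\sigma\\2\tau\end{bmatrix}.\tag{4.3}$$

This never vanishes, because $J$ is nonsingular and $\sigma>0$. Hence $\Delta>0$. $\square$

If the multiplicity in (A2) is at least $m$, condition (2) is impossible and $\Delta=0$. Under (A1), this recovers Beck's sufficient condition.

## 5 The size of the duality gap

In this section $q_1(x)=|x|^2-1$ and Property $\mathcal I_m$ holds. Then $\sigma=1-|\bar x|^2$ by (4.1). Put

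$$h=D^T\bar x/\sqrt\sigma,\qquad\chi=1+|h|^2.$$

For $m=2$, let $\ell$ be half the length of the chord $[x^{(1)},x^{(2)}]$. Then $\sigma=\ell^2-(D^T\bar x)^2$, and the values of $q_2$ at the endpoints are proportional to $\pm\ell-D^T\bar x$. So in this case

$$\chi=\frac{\big(q_2(x^{(1)})-q_2(x^{(2)})\big)^2}{4\,\big|q_2(x^{(1)})\,q_2(x^{(2)})\big|}.$$

To define $\eta$, we bring (2.2) to a normal form. Let

$$(\nu_{ji})=\operatorname{diag}(\sigma^{-1},\sigma^{-1/2},\dots,\sigma^{-1/2})\,J^{-1},\qquad R_j=\sum_{i=1}^m\nu_{ji}Q_i,$$

with rows indexed by $j=0,\dots,p$. Since $J^{-1}a=(1,0,\dots,0)^T$, we have $D^TR_0D=I/\sigma$ and $D^TR_jD=0$ for $j\ge1$. In particular, $\{w:D^TR_0w=0\}$ is a complement of $\ker H$. Choose a basis matrix $T$ of this complement with $T^THT=I$.

For $\tau\in\mathbb R^p$ and $z=(z',z'')\in\mathbb R^{n-p}\times\mathbb R^m$, substitute

$$x=\bar x+\sqrt\sigma D\tau+Tz',\qquad s_i=(z_i'')^2/\hat y_i.\tag{5.1}$$

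This covers all $x$ and all $s\ge0$, and the objective of (2.2) becomes $|z|^2$. The constraints are equivalent to $r_0=\dots=r_p=0$, where $r_j=\sum_i\nu_{ji}(q_i(x)+s_i)$. By (4.3) and $D^TR_0T=0$,

$$r_0=|\tau|^2-\varphi(z),\qquad r_j=2\tau_j+2\tau^TA_jz-2\psi_j(z)\quad(j\ge1).$$

Here $A_j=[\sqrt\sigma D^TR_jT,\ 0]$, and $\varphi,\psi_j$ are quadratic functions with $\varphi(0)=1$ and $\psi(0)=0$. Write them as

$$\varphi(z)=1+2\beta^Tz+z^TK_0z,\qquad\psi(z)=Bz+K(z),\qquad K(z)=(z^TK_jz)_{j=1}^p,$$

with symmetric $K_j$.

For $v\in\mathbb R^p$, put $A_v=\sum_{j\ge1}v_jA_j$ and $R_v=\sum_{j\ge1}v_jR_j$. The columns of $R_vD$ lie in the range of $H$, because $D^TR_vD=0$. Also $HTT^TH=H$, as one checks on the columns of $D$ and $T$. Hence

$$A_vA_v^T=\sigma D^TR_vH^+R_vD=\|A_v\|^2I,\tag{5.2}$$

where the second equality uses Lemma 3.1(a). Let $\alpha=\max_{|v|=1}\|A_v\|$. By (5.2), $\alpha^2$ is the largest eigenvalue of the $p\times p$ matrix with entries $\operatorname{tr}(A_jA_k^T)/p$. Finally, set

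$$\kappa=\Big\|\sum_{j=1}^pK_j^2\Big\|^{1/2},\qquad\eta=\max\Big\{\alpha^2,\ |\beta|^2,\ \|K_0\|,\ \tfrac12\|B\|^2,\ \kappa\Big\}.\tag{5.3}$$

The three parts of Property $\mathcal I_m$ enter $\eta$ through $1/\hat y_i$, through $T$, and through $\sigma^{-1}$ and $J^{-1}$, respectively.

**Theorem 5.1.** *Assume (A1), (A2), $q_1(x)=|x|^2-1$ and Property $\mathcal I_m$. Put $C=\max\{6\chi,\sqrt{12(m-1)\chi}\}$. Then $\eta>0$ and*

$$\frac1{16\eta}<\Delta\le\frac C\eta.$$

*Moreover, a feasible point $x$ with $q_0(x)\le v(SP)+C/\eta$ is obtained by linear algebra and by finding the real roots of five univariate polynomials of degree at most $2m$.*

Thus $v(SP)+1/(16\eta)$ is a lower bound for $v(QP)$ that removes at least the fraction $1/(16C)$ of the gap. For $m\le4$ we have $C=6\chi$.

Let $G(z)$ be the $p\times p$ matrix defined by $G(z)v=v+A_vz$. The normal form says that $\Delta=\min\{|z|^2:z\in\mathcal Z\}$, where

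$$\mathcal Z=\{z:\ G(z)^T\tau=\psi(z)\ \text{ and }\ |\tau|^2=\varphi(z)\ \text{ for some }\tau\}.$$

This set is compact, since the feasible set of $(QP)$ is compact, and it does not contain $0$. For a unit vector $e$, let $\varrho(e)=\min\{|\lambda|:\lambda e\in\mathcal Z\}$.

**Lemma 5.2.** *For every unit vector $e$, the line $\mathbb Re$ meets $\mathcal Z$. If $z=\lambda e$ and $|\lambda|<\varrho(e)$, then $G(z)$ is nonsingular and $\varphi(z)>|G(z)^{-T}\psi(z)|^2$. If $|\lambda|\le\varrho(e)$, then*

$$f_v(z):=\varphi(z)-2v^T\psi(z)+|v+A_vz|^2\ge0\qquad\text{for all }v\in\mathbb R^p.\tag{5.4}$$

**Proof.** Under (5.1), the system $q(x)+ta+s=0$, $t\ge0$, becomes

$$G(z)^T\tau=\psi(z),\qquad|\tau|^2+t/\sigma=\varphi(z),\qquad t\ge0.\tag{5.5}$$

For fixed $z$, this is (3.2) with $\tau$ rescaled. It is solvable at $z=0$, and it has a solution with $t=0$ exactly when $z\in\mathcal Z$.

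The equation $q_1(x)+t+s_1=0$ forces $|x|\le1$ and $t\le1$. This bounds $s$, and hence $z$. So (5.5) is unsolvable far out on $\mathbb Re$, and by Lemma 3.2(b) the line meets $\mathcal Z$.

For $|\lambda|<\varrho(e)$, the same lemma shows that (5.5) has exactly one solution, and that $t>0$. Then $G(z)$ is nonsingular, for otherwise a small change of $\tau$ in $\ker G(z)^T$ would give a second solution. Moreover,

$$f_v(z)=\varphi(z)-|\tau|^2+|G(z)v-\tau|^2>0.$$

Continuity extends (5.4) to $|\lambda|=\varrho(e)$. $\square$

**Proof of Theorem 5.1.** *Part 1: the lower bound.* We have

$$|K(z)|^2\le|z|^2\sum_{j\ge1}|K_jz|^2\le\kappa^2|z|^4.$$

So if $\eta|z|^2\le1/16$, then

$$\varphi(z)\ge\tfrac7{16},\qquad|\psi(z)|\le\tfrac{\sqrt2}4+\tfrac1{16},\qquad\|G(z)-I\|\le\tfrac14.$$

The solution of $G(z)^T\tau=\psi(z)$ then has $|\tau|\le\frac43|\psi(z)|<0.56<\sqrt{7/16}$. Hence $z\notin\mathcal Z$. Since $\mathcal Z$ is nonempty and compact, $\eta>0$ and $\Delta>1/(16\eta)$.

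*Part 2: five directions.* Choose unit vectors as follows, taking an arbitrary one if the corresponding quantity is zero.

- $e^{(1)}=A_v^Tv/\alpha$, where $|v|=1$ and $\|A_v\|=\alpha$. This is a unit vector by (5.2).
- $e^{(2)}=\beta/|\beta|$.
- $e^{(3)}$ is an eigenvector of $K_0$ for an eigenvalue of largest modulus.
- $e^{(4)}$ is a leading right singular vector of $B$.
- $e^{(5)}$ is an eigenvector for an eigenvalue of largest modulus among those of $K_1,\dots,K_p$.

Let $\rho=\min_l\varrho(e^{(l)})$, so that $\Delta\le\rho^2$. We shall prove that $\eta\rho^2\le C$.

If $\alpha>0$, then $G(-e^{(1)}/\alpha)v=0$ by (5.2), and Lemma 5.2 gives $\varrho(e^{(1)})\le1/\alpha$. So $\alpha\rho\le1$ in all cases.

Fix $z=\rho e^{(l)}$ for any $l$, and put $k=z^TK_0z$. Inequality (5.4) holds on the segment $[-z,z]$, and $|A_vz|\le|v|$ for all $v$. Averaging $f_v(z)$ with $f_v(-z)$, and then with $f_{-v}(-z)$, gives

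$$2v^TK(z)\le1+k+|v|^2+|A_vz|^2,\tag{5.6}$$

$$2v^TBz\le1+k+|v|^2+|A_vz|^2.\tag{5.7}$$

Taking $v=0$ gives $k\ge-1$. Taking $v=K(z)/2$ in (5.6) and $v=Bz/2$ in (5.7) gives

$$|K(z)|^2\le2(1+k),\qquad|Bz|^2\le2(1+k).\tag{5.8}$$

Let $b=\beta^Tz$. If $|b|>1$, then $0\le f_0(-z/b)=-1+k/b^2$. Therefore

$$(\beta^Tz)^2\le\max\{1,k\}.\tag{5.9}$$

*Part 3: an upper bound for $k$.* Here we use the convexity of $q_1$. The first row of $J$ is $(1,\bar x^TD)$, so

$$q_1(x)+s_1=\sigma\Big(r_0+\sum_{j\ge1}h_jr_j\Big).$$

The left side is convex in $(\tau,z)$. Its quadratic part is thus nonnegative:

$$|\tau|^2-k+2\tau^TA_hz-2h^TK(z)\ge0\qquad\text{for all }\tau.$$

With $\tau=-A_hz$, this gives $-2h^TK(z)\ge k+|A_hz|^2$. Combining it with (5.6) at $v=-2h$, we get

$$2k+2|A_hz|^2\le-4h^TK(z)\le1+k+4|h|^2+4|A_hz|^2.$$

Hence $k\le1+6|h|^2$, and so $1+k\le6\chi$.

Now apply (5.9) with $l=2$, the bounds on $k$ with $l=3$, and (5.8) with $l=4,5$. This yields

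$$|\beta|^2\rho^2\le6\chi,\quad\|K_0\|\rho^2\le6\chi,\quad\tfrac12\|B\|^2\rho^2\le6\chi,\quad\max_{j\ge1}\|K_j\|\,\rho^2\le\sqrt{12\chi}.$$

Since $\alpha^2\rho^2\le1$ and $\kappa\le\sqrt p\,\max_{j\ge1}\|K_j\|$, we conclude that $\eta\rho^2\le C$.

*Part 4: the feasible point.* On the line $z=\lambda e$, consider

$$\pi(\lambda)=(\det G)^2\varphi-|\operatorname{adj}(G^T)\psi|^2.$$

This polynomial has degree at most $2p+2=2m$. It is positive for $|\lambda|<\varrho(e)$ by Lemma 5.2. It vanishes when $z\in\mathcal Z$, because then $\operatorname{adj}(G^T)\psi=(\det G)\tau$. So $\varrho(e)$ is the smallest modulus of a real root of $\pi$.

For the best of the five directions, one of the points $\pm\rho e^{(l)}$ lies in $\mathcal Z$. A corresponding $\tau$ is found by intersecting an affine subspace with a sphere. Then (5.1) gives a feasible $x$, and $q_0(x)=v(SP)+\rho^2$ by (2.1). $\square$

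**Example 5.3.** Ai and Zhang [2, Example 6.1] show that a search along $L$ carries no guarantee. With their parameter equal to $1$, the instance is

$$q_0=x_1-x_1^2,\qquad q_1=|x|^2-\tfrac{17}{16},\qquad q_2=(x_1-2)^2+(x_2-1)^2-\tfrac{73}{16}.$$

Rescaling $x$ to make the radius $1$ does not change the normal form. Here $\hat y=(\frac34,\frac14)$, $\bar x=(\frac14,\frac14)$, $\chi=\frac{16}{15}$, $A_1=0$, and

$$\varphi=1-\tfrac4{15}z_1-\tfrac{16}{15}\big(z_1^2+\tfrac76z_2^2+\tfrac12z_3^2\big),\qquad\psi=-\tfrac1{\sqrt{15}}\big(2z_1+\tfrac43z_2^2-4z_3^2\big).$$

So $\eta=56/45$. The line spanned by $e^{(2)}$ is the $z_1$-axis, on which $\pi=0$ reads $20z_1^2+4z_1-15=0$. The root $(\sqrt{76}-1)/10$ gives $x\approx(-0.1359,1.0218)$, the global minimizer reported in [2].

## 6 The limits of the two theorems

The ratio between the bounds in Theorem 5.1 is not an absolute constant. The reason is that the gap can jump while Property $\mathcal I_m$ persists.

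**Proposition 6.1.** *For every $\chi_0>1$ there is a continuous family of instances, indexed by $\varepsilon\ge0$, with $m=n=2$ and indefinite $Q_2$, that satisfy the hypotheses of Theorem 5.1 and have the following properties. For $\varepsilon>0$ the gap is $1$. At $\varepsilon=0$, we have $\chi=\chi_0$ and the gap is $1/\chi_0$.*

*Consequently, if $\Gamma$ is continuous in the data and $\Gamma\le\Delta\le C'\Gamma$ for all small $\varepsilon\ge0$, then $C'\ge\chi_0$.*

**Proof.** Choose $\theta\in(0,\pi/2)$ with $\sin^2\theta=1/\chi_0$, and let

$$q_1=|x|^2-1,\qquad q_2=x_1(1+\varepsilon-x_1\cos\theta-x_2\sin\theta),\qquad q_0=x_2^2-q_1-\frac{q_2}{\cos\theta}.$$

The point $(-\frac12,0)$ is strictly feasible. The choices

$$\hat y=\Big(1,\frac1{\cos\theta}\Big),\qquad\bar x=\Big(\frac{\cos\theta}{1+\varepsilon},0\Big),\qquad S=\operatorname{diag}(1-\bar x_1^2,0)$$

give dual and primal feasible points of value $0$, so they are optimal. With $D=(1,0)^T$ we have $\det J=(1+\varepsilon)/2$, and Property $\mathcal I_2$ holds. Also $\chi=1/(1-\bar x_1^2)$, which equals $\chi_0$ at $\varepsilon=0$.

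Expanding gives $q_0=1-x_1(1+\varepsilon-x_2\sin\theta)/\cos\theta$. For $\varepsilon>0$, the feasible set is the half-disc $x_1\le0$, on which the minimum is $1$. For $\varepsilon=0$, the feasible set gains the single point $(\cos\theta,\sin\theta)$, where $q_0=\sin^2\theta$.

Finally, $\Gamma\ge1/C'$ for small $\varepsilon>0$, while $\Gamma\le1/\chi_0$ at $\varepsilon=0$. Continuity gives $C'\ge\chi_0$. $\square$

The next result concerns large $m$. Its reduction from the clique problem adapts Nesterov's use [12] of the Motzkin–Straus theorem [11]. That theorem says that a graph with edge set $E$ and clique number $\omega$ satisfies

$$\max\Big\{\sum_{\{i,j\}\in E}u_iu_j:\ u\ge0,\ \sum_iu_i=1\Big\}=\frac12\Big(1-\frac1\omega\Big).$$

**Proposition 6.2.** *Consider instances with rational data that satisfy (A1) and have $q_1=|x|^2-1$. In (b) and (c), $m$ is part of the input, and an optimal SDP pair is supplied.*

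*(a) For every $m\ge2$, there is an instance satisfying (A2) and Property $\mathcal I_m$ with $\chi=1$ and $\eta\Delta\ge\frac{\sqrt5-1}2\sqrt{m-1}$.*

*(b) Under (A2), it is NP-hard to decide whether $\Delta\le\gamma$ for a given rational $\gamma$.*

*(c) If the multiplicity in (A2) is lowered to $m-2$, it is NP-hard to decide whether $\Delta=0$.*

**Proof.** Let $C_1,\dots,C_p$ be symmetric $k\times k$ matrices, and put $g(W)=(\operatorname{tr}W^TC_jW)_{j=1}^p$. Let $\mu$ be the maximum of $|g(w)|$ over unit vectors $w\in\mathbb R^k$, and assume that $\mu\ge1$. Summing over columns gives $|g(W)|\le\mu|W|^2$, where $|W|$ is the Frobenius norm.

For $x=(\tau,W)\in\mathbb R^p\times\mathbb R^{k\times p}$, define

$$q_1=|\tau|^2+|W|^2-1,\qquad q_{1+j}=\tau_j-g_j(W),\qquad q_0=|W|^2-\sum_{i=1}^{p+1}q_i.$$

Regard $x$ as the matrix with $\tau^T$ placed above $W$. Every Hessian then consists of $p$ identical diagonal blocks, so (A2) holds. Taking $W=0$ and all $\tau_j$ small and negative gives a strictly feasible point.

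An optimal pair, of value $0$, has $\hat y=(1,\dots,1)$, $\bar x=0$, and $S$ with a single nonzero entry $1$ in the diagonal position of $\tau_1$. It has Property $\mathcal I_m$, with $J=\operatorname{diag}(1,\frac12,\dots,\frac12)$ and $\chi=1$.

A feasible point with slacks $s$ has objective value $\delta=|W|^2+\sum_is_i$. Since $\tau_j=g_j(W)-s_{1+j}$, we have $|\tau|\le\mu\delta$. Hence

$$1=|\tau|^2+|W|^2+s_1\le\mu^2\delta^2+\delta.$$

Equality is attained with $s=0$ and a suitably scaled $W$ whose only nonzero column is a maximizer in the definition of $\mu$. Therefore

$$\mu^2\Delta^2+\Delta=1.\tag{6.1}$$

(a) Take pairwise anticommuting symmetric integer matrices with $C_j^2=I$; they exist for $k=2^p$. Then $(\sum_jv_jC_j)^2=|v|^2I$, so $\mu=1$ and $\Delta=(\sqrt5-1)/2$. In the normal form, $K_j$ has the diagonal block $I_p\otimes C_j$. Thus $\eta\ge\kappa\ge\sqrt p$.

(b) Given a graph with $k$ vertices and $p\ge1$ edges, take one quadratic form $2w_iw_j$ for each edge $\{i,j\}$. The Motzkin–Straus theorem gives $\mu^2=2-2/\omega\ge1$. For an integer $l\ge3$, choose a rational $\gamma\in(\frac12,1)$ with

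$$2-\frac2{l-1}<\frac{1-\gamma}{\gamma^2}\le2-\frac2l.$$

The middle expression decreases from $2$ to $0$ on $[\frac12,1]$ and has bounded derivative, so bisection finds such a $\gamma$ with $O(\log l)$ bits. By (6.1), $\Delta\le\gamma$ if and only if $\mu^2\gamma^2\ge1-\gamma$, that is, if and only if $\omega\ge l$.

(c) To the instance in (b), add the constraint $q_{p+2}=|W|^2-\gamma\le0$, and replace the objective by $-\sum_{i=1}^{p+2}q_i$. Now $m=p+2$, the multiplicities are at least $m-2$, and (A1) still holds. An optimal pair, of value $0$, has $\hat y=(1,\dots,1)$, $\bar x=0$, and a diagonal $S$ whose nonzero entries are $1-\gamma$ at $\tau_1$ and $\gamma$ at $W_{11}$.

So $\Delta=0$ if and only if all the constraint functions vanish at some point. This means that some $W$ has $|W|^2=\gamma$ and $|g(W)|^2=1-\gamma$. On the connected sphere $|W|^2=\gamma$, the function $|g|$ has maximum $\mu\gamma$, and it vanishes when $W$ has a single nonzero entry. Its range is therefore $[0,\mu\gamma]$. Hence $\Delta=0$ if and only if $\mu^2\gamma^2\ge1-\gamma$, that is, if and only if $\omega\ge l$. $\square$

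Under (A1), there are thus three regimes. Multiplicity $m$ forces strong duality. With multiplicity $m-1$, strong duality is decided by Property $\mathcal I_m$. With multiplicity $m-2$ and unbounded $m$, no polynomial-time test exists unless P = NP, even when an optimal pair is given.
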